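# How Far Can an Observer Get Ahead of a Soft Policy Iteration Learner?

Claude

*Autonomous unpublished manuscript*

## Abstract

Two consecutive policies of soft policy iteration, known exactly, reveal the reward up to a shaping (Jacq et al., 2019). We determine how much of this survives when the policies are only sampled. The learner performs $K$ exact soft improvements at temperature $\alpha$, starting from the uniform policy. Rewards lie in $[0,1]$, the dynamics are known, and $H=1/(1-\gamma)$. Our results are worst-case over tabular problems with $S$ states and $A$ actions, where $S$ and $A$ exceed explicit polynomials in $K$, $H$ and $1/\alpha$.

Given $n$ actions of every iterate at every state, the minimax regret of the observer is
$$\big(\gamma^KH-\gamma\alpha\ln n\big)_+\ \pm\ O\big(\alpha H\ln(SA)\big).$$
The term $\gamma^KH$ is the learner's own guarantee, so the observer's lead, counted in iterations, grows only as $\ln\ln n$. Given $n$ trajectories of every iterate, with $\gamma\ge1/2$ and a low enough temperature, improving that guarantee by a fixed factor takes $\ln n=\Theta\big(\gamma^KH/(\alpha(1-\gamma^K))\big)$. For a single improvement, this is $\exp(\Theta(H^2/\alpha))$ trajectories.

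## 1. Introduction

A courier revises her routes every Sunday, in the light of what she earned during the week. A competitor has a map of the city and can follow her vans, but never sees her accounts. Each revision tells him something about what she is paid for, and he hopes to find her final routes before she does. *How many weeks can he gain by following more vans?*

This is the Learning from a Learner (LfL) problem of Jacq et al. (2019). For a *learner* that performs soft policy improvements, their Theorem 2 gives the best possible answer: an *observer* who knows two consecutive policies can compute the optimal one. They then estimate the policies from trajectories and find empirically that the observer often surpasses the learner. They give no finite-sample guarantee.

The difficulty is that an improvement shows its direction much more readily than its size. When the learner switches decisively to a better action, the size of the gain is recorded only in the probabilities of actions it no longer plays. Later iterates might still expose that size, since the gain propagates to other states. A lower bound must therefore hide it during the whole run.

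Our first contribution is a family of problems that does so. On this family, no observer does appreciably better on average than the last observed policy, although the learner's next policy is nearly optimal.

Our second contribution is a pessimistic version of the inversion formula. It matches the lower bound, including the coefficient of $\ln n$, and needs no lower bound on action probabilities. Together, these results give the minimax regret when the learner can be sampled at every state, up to an additive $O(\alpha H\ln(SA))$.

Our third contribution concerns trajectories, where the learner can also hide states. At low temperature we determine the logarithm of the sample complexity up to a constant factor. For $K\le H$, it exceeds that of the first model by a factor of order $H/K$.

All the results concern exact soft policy iteration from the uniform policy. The lower bounds use state and action sets of size polynomial in $K$, $H$ and $1/\alpha$.

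## 2. Problem setting

A Markov decision process (MDP) has $S$ states, $A$ actions, dynamics $P$, an initial state $s_0$, a discount factor $\gamma\in(0,1)$ and a reward $r(s,a)\in[0,1]$. Put $H=1/(1-\gamma)$. The value of a policy, possibly history-dependent, is
$$V^\pi(s)=\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^t\big(r(s_t,a_t)-\alpha\ln(A\,\pi(a_t|s_t))\big)\Big],$$
where the process starts at $s$. This is the usual entropy-regularized value minus a constant. It is within $\alpha H\ln A$ of the unregularized return. We write $Q^\pi=r+\gamma PV^\pi$ and use a star for optimal quantities. The *regret* of $\pi$ is $V^*(s_0)-V^\pi(s_0)$.

The learner starts from the uniform policy $\pi_0$. With $V_k=V^{\pi_k}$ and $Q_k=Q^{\pi_k}$, it sets
$$\pi_{k+1}(a|s)=\tfrac1A e^{(Q_k(s,a)-U_k(s))/\alpha},\qquad U_k(s)=\alpha\ln\Big(\tfrac1A\sum_a e^{Q_k(s,a)/\alpha}\Big).$$

The observer knows everything except $r$. It sees independent data of one of two kinds, then outputs a policy $\hat\pi$.

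- **Resets:** $n$ actions drawn from $\pi_k(\cdot|s)$, for every state $s$ and every $0\le k\le K$.
- **Trajectories:** $n$ infinite trajectories of $\pi_k$ from $s_0$, for every $0\le k\le K$.

Here $K\ge1$. Let $\mathcal R_{\rm reset}$ and $\mathcal R_{\rm traj}$ be the smallest worst-case expected regrets that an observer can achieve. The worst case is over all MDPs with the given $S$, $A$ and $\gamma$. We write
$$G=\gamma^KH,\qquad \xi=\alpha H\ln(SA).$$
Our minimax bounds are informative when $\xi\ll G$. They use the size condition
$$\alpha\le1,\qquad S\ge 8K/\alpha+K^2+H,\qquad A\ge 3H/\alpha^2.\tag{1}$$
Condition (1) implies $\alpha H\ln A+2\alpha H\le\xi$. Constructions with fewer than $S$ states are padded with unreachable absorbing states.

## 3. Soft improvements

Set $Q_{-1}=0$ and $U_{-1}=0$, which is consistent with $\pi_0$ being uniform. Define
$$Y_k=V^*-V_k,\qquad W_k=V^*-U_k,\qquad D_k=\|Q^*-Q_{k-1}\|_\infty,$$
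$$\kappa_k(s)=\alpha\,\mathrm{KL}\big(\pi_k(\cdot|s)\,\|\,\pi_{k+1}(\cdot|s)\big),\qquad g_k=\kappa_k+\alpha\ln(A\pi_{k+1}).$$

**Lemma 1 (One improvement).** *For every $k\ge0$:*

*(a) $0\le V_k\le U_k\le V_{k+1}\le V^*\le H$ and $Y_k\le W_{k-1}\le D_k\le\gamma^kH$.*

*(b) $\kappa_k=U_k-V_k$ and $g_k=r+\gamma PV_k-V_k\in[-H,H]$. The value of any policy $\pi$ under the reward $g_k$ is $V^\pi-V_k$.*

*(c) At every state and action,*
$$\alpha\ln\frac{\pi_k}{\pi_{k+1}}\le D_k-W_k,\qquad \alpha\ln\frac{\pi^*}{\pi_k}\le D_k,\qquad \alpha\ln\frac{\pi^*}{\pi_{k+1}}=\gamma PY_k-W_k.$$

*Proof.* See Appendix A. □

Part (a) is the standard convergence guarantee (see Cen et al., 2022). It bounds the regret of $\pi_K$ by $G$. Part (b) is the inversion theorem of Jacq et al., with a different shaping. Part (c) drives our upper bounds: a large probability ratio can occur only at a state where $W_k$, the amount still to be gained, is small.

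## 4. Outperforming the learner from sampled actions

### 4.1. Hiding the size of an improvement

For lower bounds we use the costs $1-r$, and write $C_k=H-V_k$ and $F_k=H-Q_k$. A *sink of cost* $u\in[0,H]$ is an absorbing state where every action costs $u/H$. At a sink, every $\pi_k$ is uniform and $C_k=C^*=u$.

A *ladder* has depth $d$ and $M<A$ lanes, with labels $B_1,\dots,B_M\in[0,H]$. Its states are:

- $x_{j,i}$, for layers $0\le j<d$ and lanes $1\le i\le M$;
- sinks $x_{-1,i}$ of cost $B_i$;
- sinks $z_0,\dots,z_{d-1}$.

From $x_{j,i}$, action 1 leads to $x_{j-1,i}$. Every other action leads to each $x_{j-1,i'}$ with $i'\ne i$ with probability $1/(A-1)$, and otherwise to $z_j$. Actions in layers $j\ge1$ are free. An action in layer 0 costs $1-\gamma$ times the expected cost of the sink it reaches.

The sink $z_j$ has cost $u_{j-1}$, where $u_{-1}=H$ and
$$u_j=\gamma_j\Big(\frac1A\sum_{i}C_j(x_{j-1,i})+\Big(1-\frac MA\Big)u_{j-1}\Big).\tag{2}$$
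Here $\gamma_0=1$ and $\gamma_j=\gamma$ for $j\ge1$. The right side depends only on the part of the ladder below layer $j$, so (2) is a valid recursion with values in $[0,H]$.

An improvement climbs the ladder by one layer per iteration. The choice (2) makes the policy on layer $j$ exactly uniform at the moment when the layer below has just improved. A uniform action mixes the lanes, so the states above learn only the average improvement. One iteration later, the policy on layer $j$ is almost deterministic.

**Lemma 2 (Ladder).** *Assume (1) and $1\le M\le3/\alpha$. Let $x=x_{j,i}$ with $j\ge0$.*

*(a) For $k\le j$, neither $\pi_k(\cdot|x)$ nor $C_k(x)$ depends on $i$ or on the order of the labels. Moreover $C_k(x)\ge\gamma^jH-\alpha H$.*

*(b) For $k>j$,*
$$\gamma^jB_i-\alpha H\le C^*(x)\le C_k(x)\le\gamma^jB_i+\alpha H\ln A,$$
$$1-\pi_k(1|x)\le A\exp\big(-(\gamma^j(H-B_i)-\xi)/\alpha\big).$$

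**Theorem 1 (An improvement that cannot be anticipated).** *Assume (1) and $\Delta:=G-\gamma\alpha\ln n-3\gamma\xi>0$. There is a finite family of rewards, on common dynamics, with the following properties. If the reward is drawn uniformly from the family, then for every observer, in either data model:*

1. *the expected regret of $\hat\pi$ is at least $\Delta-\xi$;*
2. *$\mathbb E[V^{\hat\pi}(s_0)-V_K(s_0)]\le\xi$.*

*For every reward in the family, the regret of $\pi_{K+1}$ is at most $\xi$.*

*Proof.* Both statements are proved in Appendix B. □

### 4.2. Inverting an improvement pessimistically

The matching observer uses only the last two policies. Let $\hat p$ and $\hat q$ be the empirical versions of $\pi_{K-1}$ and $\pi_K$. Fix $\delta\in(0,1]$, and put $\ell=\ln(4SA/\delta)$ and $\beta=\sqrt{\ell/n}$.

**Algorithm 1: Pessimistic inversion**

1. At each state, let $\underline\kappa$ be the minimum of $\alpha\mathrm{KL}(p'\|q')$ over distributions satisfying $|\sqrt{p'}-\sqrt{\hat p}|\le\beta$ and $|\sqrt{q'}-\sqrt{\hat q}|\le\beta$ coordinatewise.
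2. Let $\underline q=(\sqrt{\hat q}-\beta)_+^2$.
3. Output the optimal policy for the reward $\underline\kappa+\alpha\ln(A\underline q)$, forbidding actions with $\underline q=0$. If some state has no allowed action, output any policy.

Its analysis needs a one-sided stability property of the divergence.

**Lemma 3 (Truncated divergence).** *Let $0<h\le\eta\le1/e$ and $\Lambda=\eta^2/h^2$. Let $p,q$ be positive distributions. If the distributions $p',q'$ satisfy $\|\sqrt{p'}-\sqrt p\|_2\le h$ and $\|\sqrt{q'}-\sqrt q\|_2\le h$, then*
$$\mathrm{KL}(p'\|q')\ge\mathrm{KL}(p\|q)-\Big(\max_a\ln\frac{p(a)}{q(a)}-\ln\Lambda\Big)_+-5\eta\ln\frac1\eta.$$

**Theorem 2 (Finite-sample inversion).** *Consider any MDP in the reset model. Let $0<\eta\le1/e$ and $n\ge N:=4A\ell/\eta^2$. With probability at least $1-\delta$, the output of Algorithm 1 satisfies*
$$\|V^*-V^{\hat\pi}\|_\infty\le\gamma\Big(D_{K-1}-\alpha\ln\frac nN\Big)_++8\alpha H\eta\ln\frac1\eta.$$

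*Proof.* Both statements are proved in Appendix C. □

The first term vanishes once $n\ge Ne^{D_{K-1}/\alpha}$. The exponent is thus governed by the learner's remaining error on the actual problem, however small its action probabilities are.

### 4.3. Measuring the observer's lead

**Theorem 3 (Minimax regret with resets).** *There is an absolute constant $c_0$ such that, under (1), for every $n\ge1$,*
$$\big|\mathcal R_{\rm reset}-(\gamma^KH-\gamma\alpha\ln n)_+\big|\le c_0\xi.$$

*Proof.* See Appendix C. □

Fix a target regret $\varepsilon\ge2c_0\xi$, and assume (1) for all the values of $K$ under comparison. The learner's guarantee reaches the target when $\gamma^KH\le\varepsilon$. By Theorem 3, the observer can guarantee the target if $\gamma^KH\le\varepsilon/2+\gamma\alpha\ln n$, and cannot if $\gamma^KH>3\varepsilon/2+\gamma\alpha\ln n$.

Up to rounding, and until a single improvement suffices, the observer therefore saves
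$$\frac{\ln(\lambda+\gamma\alpha\ln(n)/\varepsilon)}{\ln(1/\gamma)}\quad\text{iterations, for some }\lambda\in[\tfrac12,\tfrac32].$$
When $\gamma\alpha\ln n\gg\varepsilon$, gaining a further $\ln2/\ln(1/\gamma)$ iterations requires roughly squaring the sample size.

## 5. Outperforming the learner from trajectories

With trajectories, the relevant scale is
$$\Gamma=\frac{\gamma^KH}{1-\gamma^K}.$$
For $\gamma\ge1/2$, it has order $H^2/K$ when $K\le H$, and order $G$ when $K\ge H$.

### 5.1. Hiding a state

We place the decisive choice at the end of a corridor of length proportional to $H$. At iteration $k$, a new exit becomes attractive along the corridor, by a margin proportional to $H/K$. These margins add up, so no iterate after the uniform one is likely to reach the end.

**Proposition 1 (Corridor).** *Assume (1). Let $0<\varepsilon\le1/5$, $K\le\varepsilon H/4$ and $\xi\le\varepsilon H/(12K)$. If $\alpha\ln n\le\varepsilon^2H^2/(8K)$, then $\mathcal R_{\rm traj}\ge(1-4\varepsilon)H$.*

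*Proof.* See Appendix D. □

### 5.2. Choosing an improvement at random

The learner cannot keep avoiding the optimal trajectories without making progress. We show that the divergences between the trajectories of $\pi^*$ and those of successive iterates are bounded by a telescoping sum. An improvement chosen at random among the last $\min(K,\lfloor H\rfloor)$ is therefore likely to be informative.

**Proposition 2 (Random improvement).** *There is an absolute constant $c_1$ such that, under (1), if $\gamma\ge1/2$ and $\alpha\ln n\ge c_1(G+\xi)$, then*
$$\mathcal R_{\rm traj}\le c_1\Big(\frac{G\,\Gamma}{\alpha\ln n}+\xi\Big).$$

**Theorem 4 (Sample complexity with trajectories).** *For every $\rho\in(0,1)$ there are $c_-,c_+>0$, depending only on $\rho$, with the following property. Assume (1), $\gamma\ge1/2$ and $\xi\le c_-\Gamma/H$. Then*
$$\ln n\le c_-\Gamma/\alpha\ \Longrightarrow\ \mathcal R_{\rm traj}>\rho G,\qquad\quad \ln n\ge c_+\Gamma/\alpha\ \Longrightarrow\ \mathcal R_{\rm traj}\le\rho G.$$

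*Proof.* Both statements are proved in Appendix E. □

Take $K=1$, the case of the original inversion theorem, at a low enough temperature. Exact policies give zero regret. With resets, halving the learner's guarantee takes $\exp(\Theta(H/\alpha))$ samples. With trajectories, even a one percent reduction takes $\exp(\Theta(H^2/\alpha))$.

## 6. Related work

The setting and the inversion identity are due to Jacq et al. (2019), building on the reward shaping of Ng et al. (1999). Ramponi et al. (2020) treat gradient-based learners and bound the error in the reward weights under conditioning assumptions. Guo et al. (2022) prove matching upper and lower bounds for estimating rewards from certain exploring bandit algorithms.

Two recent papers meet the difficulty of small action probabilities. Abdel Sadek et al. (2026) prove impossibility results for no-regret learners. Their estimation bounds for Boltzmann learners involve the inverse of the smallest action probability. Petriconi et al. (2026) note that inverting a randomized bandit learner becomes ill-conditioned as its policy concentrates, and restrict the inversion to rounds with sufficiently large probabilities. Schlaginhaufen and Kamgarpour (2026) give minimax rates for entropy-regularized inverse reinforcement learning from an optimal expert. We know of no earlier minimax regret bound for an observer of soft policy iteration.

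Several of our tools are borrowed. Johnson et al. (2023) use a chain on which improvement advances one state per iteration to show that the rate $\gamma^k$ is tight for policy mirror descent. Our ladder adds parallel lanes and the exact cancellation (2), which makes the obstruction statistical. The corridor is a variant of the familiar combination lock. Pessimism comes from offline reinforcement learning (Rashidinejad et al., 2021). The role of bounded likelihood ratios in estimating divergences is studied by Bu et al. (2018).

## 7. Conclusion

Exact inversion lets an observer skip all of a learner's remaining iterations. From samples, in the worst case over sufficiently large tabular problems, the number it can skip grows only as $\ln\ln n$. This holds even when the observer knows the dynamics and the learning rule exactly. With resets, a pessimistic inversion of the last improvement attains the limit up to $O(\xi)$.

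These worst-case results do not conflict with the empirical success of LfL on particular tasks. We have not determined the sharp constant in the exponent for trajectories, and we make no claim that the observer of Proposition 2 is computationally efficient.

## Appendix A. Proof of Lemma 1

The expected penalty $\alpha\ln(A\pi)$ at a state lies in $[0,\alpha\ln A]$, and it vanishes for the uniform policy. Hence $V_0\ge0$ and $V^*\le H$.

Substituting $Q_k=U_k+\alpha\ln(A\pi_{k+1})$ into $V_k=\mathbb E_{\pi_k}[Q_k-\alpha\ln(A\pi_k)]$ gives $V_k=U_k-\kappa_k$. Thus $g_k=Q_k-V_k$, and (b) follows by telescoping.

The evaluation operator of $\pi_{k+1}$ is monotone and maps $V_k$ to $U_k\ge V_k$. Its fixed point therefore satisfies $V_{k+1}\ge U_k$. In particular $Q_{k-1}\le Q_k\le Q^*$.

Log-mean-exp is nonexpansive, so $Y_k\le W_{k-1}\le D_k$. Since $Q^*-Q_k=\gamma PY_k$, we get $D_{k+1}\le\gamma D_k$. With $D_0\le H$, this proves (a).

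For (c),
$$\alpha\ln\frac{\pi_k}{\pi_{k+1}}=Q_{k-1}-Q_k+U_k-U_{k-1}\le W_{k-1}-W_k\le D_k-W_k.$$
The other two claims follow from $\alpha\ln(\pi^*/\pi_k)=Q^*-Q_{k-1}-W_{k-1}$. □

## Appendix B. The ladder

### Proof of Lemma 2

By construction, $F_k(x_{j,i},a)=\gamma_j(PC_k)(x_{j,i},a)$, and likewise for optimal costs. A uniform action at $x_{j,i}$ reaches each $x_{j-1,i'}$ with probability $1/A$ and reaches $z_j$ otherwise, whatever the lane $i$.

By (2), $u_j\ge\gamma_j(1-M/A)u_{j-1}$. Since $(j+1)\gamma^j\le H$ and $HM/A\le\alpha$,
$$u_j\ge\gamma_j\Big(1-\frac MA\Big)u_{j-1}\ge\gamma^jH\Big(1-\frac MA\Big)^{j+1}\ge\gamma^jH-\alpha H.\tag{3}$$
An action $a\ne1$ reaches $z_j$ with probability $(A-M)/(A-1)\ge1-M/A$. All values $C^*$ are nonnegative, so for every $k$,
$$F_k(x_{j,i},a)\ge F^*(x_{j,i},a)\ge\gamma^jH-\alpha H\qquad(a\ne1).\tag{4}$$

*(a)* Call a quantity *symmetric* if it depends neither on the lane nor on the order of the labels. We show by induction on $j$ that $\pi_k$ and $C_k$ are symmetric on layer $j$ for $k\le j$, and that $C_j=u_j$ on that layer.

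For $j=0$, this holds because $\pi_0$ is uniform. Let $j\ge1$. For $k\le j-1$, the induction hypothesis makes $F_k$ symmetric on layer $j$. Hence on that layer $\pi_k$ is symmetric for $k\le j$, and $C_k$ is symmetric for $k\le j-1$.

Every possible successor of $x_{j,i}$ has $C_{j-1}=u_{j-1}$. So $\pi_j$ is uniform on layer $j$, and $C_j(x_{j,i})=u_j$ by (2). Permuting the labels merely permutes the lanes below layer $j$, because the costs of the sinks $z_0,\dots,z_j$ are symmetric. Thus $u_j$ is symmetric, which completes the induction.

Finally, for $k\le j$ we have $C_k(x)\ge C_j(x)=u_j$, and (3) applies.

*(b)* The lower bound on $C^*$ follows by induction on $j$ from $C^*\ge\min_aF^*$ and (4).

For the upper bound, keeping only action 1 in the definition of $U_{k-1}$ gives
$$C_k(x)\le H-U_{k-1}(x)\le F_{k-1}(x,1)+\alpha\ln A.\tag{5}$$
If $j=0$, then $F_{k-1}(x,1)=B_i$. If $j\ge1$, then $k-1>j-1$ and we can use induction on $j$. In both cases,
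$$F_{k-1}(x,1)\le\gamma^jB_i+\gamma\alpha H\ln A.$$
Since $1+\gamma H=H$, inequality (5) gives the bound on $C_k$.

By (4), every other action has an $F_{k-1}$-cost larger by at least $\gamma^j(H-B_i)-\xi$. This gives the bound on $\pi_k$. □

### Proof of Theorem 1

**The family.** Let $M=\lceil2/\alpha\rceil\le3/\alpha$ and $B=\Delta/\gamma^K\in(0,H)$. For $\theta\in\{1,\dots,M\}$, take a ladder of depth $K$ with $B_\theta=0$ and $B_i=B$ for $i\ne\theta$.

Add a state $s_0$ whose actions are free. Each leads deterministically to some $x_{K-1,i}$, and every lane is reachable. There are $(K+1)(M+1)\le S$ states, and the dynamics do not depend on $\theta$.

**Indistinguishability.** By Lemma 2(a), all of $\pi_0,\dots,\pi_K$ are uniform at $s_0$. They are also uniform at the sinks. On layer $j$, they do not depend on $\theta$ for $k\le j$.

Consider the reference law for reset data obtained by replacing $\pi_k$ on layer $j$ with action 1 whenever $k>j$. This law does not depend on $\theta$. For all $j<K$ and all $i$,
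$$\gamma^j(H-B_i)\ge\gamma^{K-1}(H-B)=\alpha\ln n+3\xi.$$
By Lemma 2(b) and a union bound, the total variation distance between the true and reference laws is at most
$$nK^2M\cdot\frac An e^{-2\xi/\alpha}\le\frac{K^2M}{S^2}\le\frac1M.$$
A trajectory visits each non-sink state at most once, so trajectory data can be simulated from reset data. The bound therefore covers both models.

Let $\mu$ be the distribution of the lane chosen by $\hat\pi$ at $s_0$. Under the reference law with uniform $\theta$, we have $\mathbb E\mu(\theta)=1/M$. Under the true law, it follows that $\mathbb E\mu(\theta)\le2/M\le\alpha$.

**Costs.** By Lemma 2(b), the expected cost of $\hat\pi$ is at least
$$\Delta(1-\mathbb E\mu(\theta))-\alpha H\ge\Delta-2\alpha H.$$
Since $\pi_K$ is uniform at $s_0$, the same lemma gives $C_K(s_0)\le\Delta+\alpha H\ln A$. Arguing as in (5) with an action that leads to lane $\theta$,
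$$C^*(s_0)\le C_{K+1}(s_0)\le\gamma\alpha H\ln A+\alpha\ln A=\alpha H\ln A.$$
All three claims now follow from $C^*\ge0$ and $\alpha H\ln A+2\alpha H\le\xi$. □

## Appendix C. Pessimistic inversion

We use two elementary facts. First, if $\hat x$ is the mean of $n$ independent Bernoulli($x$) variables, then
$$\Pr\big(|\sqrt{\hat x}-\sqrt x|>\sqrt{\ell/n}\big)\le2e^{-\ell}.\tag{6}$$
This follows from the Chernoff bound, because the binary divergence between $y$ and $x$ is at least $(\sqrt y-\sqrt x)^2$.

Second, let $q,q'$ be nonnegative vectors with $\|\sqrt{q'}-\sqrt q\|_2\le h$, and let $0\le w\le\Lambda$. Minkowski's inequality gives
$$\Big|\big(\textstyle\sum_a q'w\big)^{1/2}-\big(\sum_a qw\big)^{1/2}\Big|\le h\sqrt\Lambda.\tag{7}$$

### Proof of Lemma 3

Let $w$ be $p/q$ clipped to $[\eta,\Lambda]$. The Donsker–Varadhan inequality states that
$$\mathrm{KL}(p'\|q')\ge\mathbb E_{p'}\ln w-\ln\mathbb E_{q'}w.$$
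We have $\mathbb E_qw\le1+\eta$. By (7),
$$\ln\mathbb E_{q'}w\le2\ln(\sqrt{1+\eta}+\eta)\le3\eta\le3\eta\ln(1/\eta).$$

The total variation distance between $p$ and $p'$ is at most $h$. The range of $\ln w$ has length at most $\ln(\Lambda/\eta)\le2\ln(1/h)$. Hence
$$\mathbb E_{p'}\ln w\ge\mathbb E_p\ln w-2h\ln(1/h)\ge\mathbb E_p\ln w-2\eta\ln(1/\eta).$$
Finally, $\ln w\ge\ln(p/q)-(\max\ln(p/q)-\ln\Lambda)_+$. Combining these bounds proves the lemma. □

### Proof of Theorem 2

Drop the index $K-1$ from $\kappa,Y,W,D$, and put $p=\pi_{K-1}$ and $q=\pi_K$. By (6), with probability at least $1-\delta$, the true $p$ and $q$ satisfy the constraints of Algorithm 1 at every state. We work on this event. Set
$$h=2\beta\sqrt A\le\eta,\qquad \Lambda=\eta^2/h^2=n/N,\qquad b=(D-\alpha\ln\Lambda)_+,$$
$$e_1=5\alpha\eta\ln(1/\eta),\qquad e_2=-2\alpha\ln(1-\eta)\le3\alpha\eta.$$

We have $0\le\underline\kappa\le\kappa$, $\underline q\le q$ and $\|\sqrt{\underline q}-\sqrt q\|_2\le h$. Every admissible pair $p',q'$ satisfies the hypotheses of Lemma 3. Together with Lemma 1(c), this gives
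$$\kappa-\underline\kappa\le(b-W)_++e_1.\tag{8}$$

Let $\underline Y=\underline\kappa+\underline W$ be the optimal value of the pessimistic reward. Its Bellman equation reads
$$\underline W(s)=\alpha\ln\sum_a\underline q(a|s)\,e^{\gamma P\underline Y(s,a)/\alpha}.$$
The pessimistic reward is at most $g_{K-1}$, and at the first step it is smaller by at least $\kappa-\underline\kappa$. Lemma 1(b) thus gives $\underline Y\le Y$ and $V^{\hat\pi}-V_{K-1}\ge\kappa+\underline W$. Since $Y=\kappa+W$,
$$V^*-V^{\hat\pi}\le W-\underline W.$$

We bound the right side in two ways. By (7) with $w=1$, we have $\sum_a\underline q\ge(1-h)^2\ge(1-\eta)^2$. Hence $\min\underline W\ge-e_2+\gamma\min\underline W$, and so
$$W-\underline W\le W+He_2.\tag{9}$$

Next let $v=\max(Y-\underline Y)$, and consider a state where $W\ge\gamma b$. There, the ratio $w=\pi^*/q=e^{(\gamma PY-W)/\alpha}$ is at most $e^{\gamma(D-b)/\alpha}\le\Lambda$. As $\sum_a qw=1$, inequality (7) gives $\sum_a\underline qw\ge(1-\eta)^2$. Substituting $\underline Y\ge Y-v$ in the Bellman equation yields
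$$W-\underline W\le\gamma v+e_2\qquad\text{wherever }W\ge\gamma b.\tag{10}$$

Consider a state that attains $v$. If $W\ge b$ there, then (8) and (10) give $v\le e_1+\gamma v+e_2$. Otherwise, (8) and (9) give $v\le b+e_1+He_2$. In both cases $v\le b+H(e_1+e_2)$.

Now use (10) where $W\ge\gamma b$, and (9) elsewhere. At every state,
$$W-\underline W\le\gamma b+H(e_1+e_2).\qquad\square$$

### Proof of Theorem 3

Theorem 1 and the nonnegativity of regret give $\mathcal R_{\rm reset}\ge(G-\gamma\alpha\ln n)_+-4\xi$.

For the upper bound, take $\eta=1/e$ and $\delta=\alpha$. By (1), $\alpha\ln N=O(\xi)$.

If $n\ge N$, apply Theorem 2 with $\gamma D_{K-1}\le G$. Every policy has regret at most $H+\alpha H\ln A$, so the failure event contributes at most $\xi$.

If $n<N$, let $\hat\pi$ always play at $s$ the first action $\hat a_s$ sampled from $\pi_K(\cdot|s)$. By Lemma 1(b), its regret is at most
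$$W_{K-1}(s_0)+\alpha H\max_s\ln\frac1{\pi_K(\hat a_s|s)}.$$
We have $\mathbb E\sum_s1/\pi_K(\hat a_s|s)=SA$. By Jensen's inequality, the expected regret is at most $G+\xi$. This suffices because $\alpha\ln n=O(\xi)$. □

## Appendix D. Proof of Proposition 1

**The family.** Put
$$L=\lceil\varepsilon H\rceil,\qquad M=\lceil2/\alpha\rceil,\qquad m=\varepsilon H/K,\qquad y_k=G-km.$$
Then $m\ge4$ and $\xi\le m/12$. Since $G\ge H-K$, we also have $y_K-\xi\ge(1-4\varepsilon/3)H$.

The corridor has states $s_0,\dots,s_L$, with the following actions.

- At $s_t$ with $t<L$, a free *forward* action leads to $s_{t+1}$.
- At the same states there are free *exits* $1,\dots,K$. Exit 1 leads to a sink of cost $y_1/\gamma$. Exit $k\ge2$ leads to the top of a one-lane ladder of depth $k-1$ with label $y_k/\gamma^{k-1}$. All corridor states share these destinations.
- At $s_L$, there are $M$ free actions leading to $M$ distinct sinks. Sink $\theta$ has cost 0, and the others have cost $H$.
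- Every remaining action costs 1 and leads to a further sink of cost $H$.

This uses $K^2+L+M+2\le S$ states. By Lemma 2, for $t<L$:

- $F^*(s_t,\text{exit }k)\ge y_k-\xi$;
- $F_{k-1}(s_t,\text{exit }k)\le y_k+\xi$;
- $F_j(s_t,\text{exit }k)\ge G-\xi$ for $j<k-1$.

**The learner leaves early.** We prove by induction on $k\le K$ that $C_k(s_t)\ge y_k-2\xi$ for $t\le L-k$. For $k=0$, all but at most $K+M$ actions have $F_0=H$. Hence
$$C_0(s_t)\ge H-H(K+M)/A\ge H-2\alpha H\ge y_0-2\xi.$$

Let $k\ge1$ and $t\le L-k$. By the induction hypothesis, the forward action has
$$F_{k-1}\ge\gamma(y_{k-1}-2\xi)\ge y_{k-1}-1-2\xi.$$
Every other action except exit $k$ satisfies the same lower bound, by the facts listed above. So exit $k$ is better than each other action by at least $m-1-3\xi\ge m/2$.

Each other action therefore has probability at most $e^{-m/(2\alpha)}\le A^{-6}$ under $\pi_k$. It follows that $C_k(s_t)\ge y_k-\xi-H/A\ge y_k-2\xi$, which completes the induction.

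For $1\le k\le K$, a trajectory of $\pi_k$ thus reaches $s_L$ with probability at most
$$e^{-(L-K)m/(2\alpha)}\le e^{-\varepsilon^2H^2/(4K\alpha)}\le\frac1{nKM}.$$
The last step uses the assumption on $n$ and $\alpha\ln(KM)\le\xi/H\le\varepsilon^2H^2/(8K)$.

**The observer cannot find $\theta$.** Changing $\theta$ only relabels the $M$ free actions at $s_L$ and their sinks. Hence no $\pi_k$ depends on $\theta$ outside $s_L$, and $\pi_0$ does not depend on it at all. By coupling, the law of the data is within total variation $1/M$ of its law for $\theta=1$.

Only one history leads to $s_L$. Let $\mu$ be the action distribution of $\hat\pi$ after that history. For uniform $\theta$, we get $\mathbb E\mu(\theta)\le2/M\le\alpha\le\varepsilon$.

Every way of leaving the corridor, other than action $\theta$ at $s_L$, has discounted cost at least $\gamma^{L+1}(y_K-\xi)$. Also $\gamma^{L+1}\ge1-(L+1)/H\ge1-3\varepsilon/2$. The expected cost of $\hat\pi$ is therefore at least
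$$(1-\varepsilon)(1-3\varepsilon/2)(1-4\varepsilon/3)H.$$
Walking directly to sink $\theta$ costs at most $\alpha H\ln A\le\varepsilon H/12$. Subtracting gives an expected regret of at least $(1-4\varepsilon)H$. □

## Appendix E. The upper bound for trajectories

### Proof of Proposition 2

**The observer.** Cut each trajectory after an independent geometric time, so that the pair $(s_t,a_t)$ is kept with probability $\gamma^t$. Let $d_j(s,a)$ be the probability that a cut trajectory of $\pi_j$ visits $s$ and plays $a$ on its first visit. Let $\hat d_j$ be the empirical frequency.

The vector $d_j(s,\cdot)$ is proportional to $\pi_j(\cdot|s)$. The expected discounted number of visits of $\pi_j$ to $(s,a)$ is at most $Hd_j(s,a)$.

Put $\ell=\ln(2(K+1)SA/\alpha)$ and $\beta=\sqrt{\ell/n}$. The observer picks any reward $r'$ with values in $[0,1]$ such that
$$\big|\sqrt{d'_j}-\sqrt{\hat d_j}\big|\le\beta\quad\text{for all }j\le K\text{ and all }(s,a).$$
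Primes denote quantities computed from $r'$. If there is no such reward, it outputs any policy. By (6), the true reward is admissible with probability at least $1-\alpha$. The failure event contributes at most $\xi$, so assume from now on that $|\sqrt{d_j}-\sqrt{d'_j}|\le2\beta$.

Let $J=\min(K,\lfloor H\rfloor)$, and draw $k$ uniformly from $\{K-J,\dots,K-1\}$. Define
$$T=\min\Big\{t:\ \prod_{u<t}\frac{\pi^*(a_u|s_u)}{\pi_j(a_u|s_u)}>n^{1/12}\ \text{ for }j=k\text{ or }j=k+1\Big\},$$
with $T=\infty$ if there is no such time. Let $\sigma$ follow $\pi^*$ before time $T$ and $\pi_{k+1}$ afterwards. Define $T'$ and $\sigma'$ in the same way from $r'$. The observer outputs $\sigma'$.

Since $\gamma\ge1/2$, we have $\gamma^{-H}\le4$. So $D_j,D'_j\le4G$ for $j\ge K-J$. For $c_1$ large enough, (1) and the assumption on $n$ give
$$e^{4G/\alpha}\le n^{1/12}\le\frac{\sqrt n}{16e^2A\ell},\qquad 4HSA\,n^{-1/3}\le\alpha.\tag{11}$$

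**Frequent pairs.** Call $(s,a)$ *$j$-frequent* if $\max(d_j(s,a),d'_j(s,a))\ge n^{-1/2}$. For such a pair, put $\mathbf u=\sqrt{d_j(s,\cdot)}$ and $\mathbf v=\sqrt{d'_j(s,\cdot)}$. Then
$$\Big\|\sqrt{\pi_j(\cdot|s)}-\sqrt{\pi'_j(\cdot|s)}\Big\|_2=\Big\|\frac{\mathbf u}{\|\mathbf u\|}-\frac{\mathbf v}{\|\mathbf v\|}\Big\|\le\frac{2\|\mathbf u-\mathbf v\|}{\max(\|\mathbf u\|,\|\mathbf v\|)}\le h,$$
where $h:=4\sqrt{A\ell}\,n^{-1/4}\le1/e$.

Suppose for instance that $\mathbf u_a\ge n^{-1/4}$. Since $\|\mathbf u-\mathbf v\|\le n^{-1/4}/2$, both $\mathbf v_a/\mathbf u_a$ and $\|\mathbf v\|/\|\mathbf u\|$ lie in $[1/2,3/2]$. Hence $\pi_j(a|s)/\pi'_j(a|s)\in[1/9,9]$.

Now let $(s,a)$ be both $k$-frequent and $(k+1)$-frequent. Apply Lemma 3 with $\eta=1/e$ in both directions. Its truncation term vanishes by Lemma 1(c) and (11), so $|\kappa_k(s)-\kappa'_k(s)|\le2\alpha$. Therefore
$$|g_k(s,a)-g'_k(s,a)|\le5\alpha.\tag{12}$$

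**Transferring a policy between the rewards.** Along a trajectory of $\sigma$, call step $t$ *bad* if $(s_t,a_t)$ is not $(k+1)$-frequent, or if $t<T$ and it is not $k$-frequent.

Consider the likelihood ratio of the history up to and including $a_t$. By Lemma 1(c) and (11), the ratio of $\sigma$ to $\pi_{k+1}$ is always at most $n^{1/6}$. The same holds for the ratio of $\sigma$ to $\pi_k$ when $t<T$. The expected discounted number of bad steps is thus at most $2n^{1/6}HSAn^{-1/2}\le\alpha/2$.

At every step,
$$g'_k-\alpha\ln(A\sigma)\ge\mathbf 1_{t<T}\big(g_k-\alpha\ln(A\pi^*)\big)-5\alpha-2H\,\mathbf 1_{\rm bad}.$$
Indeed, there are three cases.

- At a bad step, use $|g_k-g'_k|\le2H$ and $\kappa_k\ge0$.
- At any other step with $t<T$, use (12).
- At any other step with $t\ge T$, the left side is $\kappa'_k+\alpha\ln(\pi'_{k+1}/\pi_{k+1})\ge-\alpha\ln9$.

By Lemma 1(b), the first term on the right has expected discounted sum $Y_k(s_0)-\mathbb E_\sigma[\gamma^TY_k(s_T)]$. Evaluating all values at $s_0$, we obtain
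$$Y'_k\ge (V')^{\sigma}-V'_k\ge Y_k-4G\,\mathbb E_\sigma\gamma^T-6\alpha H.$$
The argument is symmetric in the two rewards, so also
$$V^{\sigma'}-V_k\ge Y'_k-4G\,\mathbb E_{\sigma'}\gamma^{T'}-6\alpha H.$$
Together these give
$$V^*(s_0)-V^{\sigma'}(s_0)\le4G\big(\mathbb E_\sigma\gamma^T+\mathbb E_{\sigma'}\gamma^{T'}\big)+12\alpha H.\tag{13}$$

**Early switches are rare on average.** Let
$$I_j=\mathbb E_{\pi^*}\sum_t\gamma^t\ln\frac{\pi^*(a_t|s_t)}{\pi_j(a_t|s_t)},\qquad Z_j=\mathbb E_{\pi^*}\sum_t\gamma^tY_j(s_t)\ge0.$$
The quantity $I_j$ is the divergence between the laws of cut trajectories under $\pi^*$ and $\pi_j$. By Lemma 1,
$$\alpha\ln(\pi^*/\pi_{j+1})\le\gamma PY_j-Y_{j+1},$$
and summing along trajectories of $\pi^*$ gives $\alpha I_{j+1}\le Z_j-Z_{j+1}$. Both $\alpha I_{K-J}$ and $Z_{K-J}$ are at most $4HG$. Hence
$$\sum_{j=K-J}^KI_j\le8HG/\alpha.$$

Let $\mathcal E_j$ be the event that some prefix of the cut trajectory has likelihood ratio $\pi^*/\pi_j$ above $n^{1/12}$. Under $\pi_j$, this ratio is a nonnegative martingale of mean one, so $\Pr_{\pi_j}(\mathcal E_j)\le n^{-1/12}$. The data-processing inequality then gives
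$$\Pr\nolimits_{\pi^*}(\mathcal E_j)\le\frac{12(I_j+1)}{\ln n}.$$

We have $\mathbb E_\sigma\gamma^T\le\Pr_{\pi^*}(\mathcal E_k\cup\mathcal E_{k+1})$ and $J\ge H(1-\gamma^K)/2$. The average of $\mathbb E_\sigma\gamma^T$ over $k$ is therefore at most
$$\frac{24}{J\ln n}\Big(\frac{8HG}\alpha+J+1\Big)\le\frac{384\,\Gamma+48\alpha}{\alpha\ln n}.$$
The same bound holds for $T'$. Substituting in (13) and using $G/\ln n\le\alpha$ proves the proposition. □

### Proof of Theorem 4

Note that $\Gamma/H\le G\le\Gamma$, so $\xi\le c_-G$. If $\alpha\ln n\ge c_+\Gamma$ with $c_+$ large and $c_-$ small, Proposition 2 gives
$$\mathcal R_{\rm traj}\le c_1(1/c_++c_-)G\le\rho G.$$

For the lower bound, put $\varepsilon=(1-\rho)/5$.

If $K\le\varepsilon H/4$, then $H(1-\gamma^K)=\sum_{k<K}\gamma^k\ge K/2$, so $\Gamma\le2H^2/K$. For $c_-$ small enough, Proposition 1 applies and gives $\mathcal R_{\rm traj}\ge(1-4\varepsilon)H>\rho G$.

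If $K>\varepsilon H/4$, then $\Gamma\le G/(1-e^{-\varepsilon/4})$. For $c_-$ small enough, Theorem 1 gives $\mathcal R_{\rm traj}\ge G-\alpha\ln n-4\xi>\rho G$. □
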